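# Efficiency of polynomial rules for estimating a normal mean in an orthosymmetric convex body

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vidakovic and DasGupta (1992) showed that, for a normal mean in an interval with a symmetric unimodal prior, the best linear rule is within 7.4% of Γ-minimax. They proposed polynomial rules as a way to lose less. We prove that for every $\varepsilon>0$ there is a single degree at which polynomial rules are within a factor $1+\varepsilon$ of Γ-minimax, in every dimension and for every orthosymmetric convex parameter set $K$. Here the errors are standard normal, the loss is squared error, and Γ consists of the unimodal priors whose level sets are multiples of $K$. The statement is false if all priors on $K$ are allowed. For a single orthosymmetric log-concave prior we also obtain a rate: the worst loss of efficiency at degree $n$ lies between two negative powers of $\log n$. The proofs use two dimension-free functional inequalities from recent preprints.

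**Key Words:** polynomial rule, Gamma minimax, Bayes risk, unimodal, log-concave, orthosymmetric.

**AMS 2020 subject classification:** 62C20, 62C10, 41A10

## 1 Introduction

A statistician who trades an optimal estimator for a simple one would like a bound on the price that holds over a whole family of problems. For a normal mean in an interval, Donoho, Liu and MacGibbon (1990) showed that linear rules cost at most 25% in minimax risk. Vidakovic and DasGupta (1992) obtained 7.4% in the Γ-minimax problem with symmetric unimodal priors. They also computed the best cubic rule on an interval, and bounded the cost of linear rules on balls of dimensions 3, 5 and 7.

In any one bounded problem, polynomials of high enough degree are nearly optimal (see Ghosh (1964)). This says little about simplicity if the degree has to grow with the problem. We ask whether one degree can serve for all dimensions, sizes and shapes.

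Call a set or a density *orthosymmetric* if it is invariant under changes of sign of the coordinates. Boxes, ellipsoids with coordinate axes and weighted $\ell_q$ balls are examples. Call a random vector, or its law, *OL* if it has an orthosymmetric log-concave density. Our model is

$$
\left\{\begin{array}{l}
X\mid\theta\sim\mathcal N_p(\theta,I),\qquad \text{loss } |\delta-\theta|^2,\\
\theta=SU,\ \text{ with } U \text{ a given OL vector},\\
S\in[0,1] \text{ independent of } U, \text{ with arbitrary distribution.}
\end{array}\right. \tag{1}
$$

Let Γ be the resulting class of priors. If $U$ is uniform on an orthosymmetric convex body $K$, then Γ consists of the mixtures of uniform distributions on the sets $sK$, $0\le s\le1$. For an interval or a ball this is exactly the class of Vidakovic and DasGupta.

Let $\mathcal D_n$ be the set of rules whose components are polynomials of total degree at most $n$, and let $r(\pi,\delta)$ be the Bayes risk of $\delta$. Put

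$$
r_\Gamma=\inf_\delta\sup_{\pi\in\Gamma}r(\pi,\delta),\qquad
r_n=\inf_{\delta\in\mathcal D_n}\sup_{\pi\in\Gamma}r(\pi,\delta),\qquad
\mu_n^\star=\sup_{p,\,U}\frac{r_n}{r_\Gamma}.
$$

Our main result is that $\mu^\star_n\to1$. Some restriction on the priors is necessary. In the ordinary minimax problem on $\ell_1$ balls, linear rules lose an unbounded factor (Donoho and Johnstone (1994)), and we check that every fixed degree does too.

The Bayes risk of polynomial rules is now widely studied as a measure of computational difficulty, and it can far exceed the true Bayes risk (Schramm and Wein (2022)). The closest positive results are approximation theorems for Lipschitz functions. Bizeul and Klartag (2025) treat product measures, and Bizeul and Klartag (2026) treat strongly log-concave measures. Neither gives a uniform degree here. Our coordinates are dependent, our priors can have exponential tails with no lower bound on curvature, and the mixtures in Γ need not be log-concave.

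The proof has three parts. We first write each coordinate as the signed cube of the length of a vector in $\mathbb R^3$. This keeps log-concavity, lightens the tails and controls the posterior covariance. A related power substitution appears in Klartag (2013). In the new variables we adapt the heat flow method of Klartag and Putterman (2023) and Bizeul and Klartag (2026). We then return to the original variables by substitution in Wick polynomials. Finally, we make the rule insensitive to errors in an estimate of $S$.

Section 2 states the results. Section 3 proves an approximation theorem, which is applied to the Bayes risk in Section 4 and to the Γ-minimax risk in Section 5. Section 6 gives lower bounds. Two technical proofs are in the Appendix.

## 2 Efficiency of polynomial rules

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $Z$ is an independent standard normal vector. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_q$ for the $L^q$ norm of a random one. For a single prior, $r(\pi)$ is the Bayes risk and $r_n(\pi)=\inf_{\mathcal D_n}r(\pi,\delta)$.

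**Theorem 2.1** *In the model (1), $\lim_{n\to\infty}\mu_n^\star=1$. Moreover, $\mu_n^\star\ge1+c(\log n)^{-6}$ for $n\ge2$.*

**Theorem 2.2** *For $n\ge2$, with the supremum over all OL priors in all dimensions,*

$$
1+\frac{c}{(\log n)^{6}}\ \le\ \sup_\pi\frac{r_n(\pi)}{r(\pi)}\ \le\ 1+\frac{C}{(\log n)^{c}}.
$$

**Remark 2.1** For $n\ge1$, the risk of a rule in $\mathcal D_n$ involves only the moments of $U$ up to order $2n$. Moments of bounded order therefore determine a nearly optimal rule, with polynomially many coefficients in $p$. If $U$ is uniform on $K$, projecting the estimate onto $K$ keeps it in the parameter space and does not increase its risk.

## 3 Approximation of Lipschitz rules

**Theorem 3.1** *Let $X$ be OL in $\mathbb R^d$ with $EX_i^2\le1$ for all $i$. Let $f$ be a 1-Lipschitz map from $\mathbb R^d$ to a Euclidean space. For $0<\varepsilon<1/2$ there is a polynomial map $P$ of degree at most $\exp(\varepsilon^{-C})$ with*

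$$E|f(X)-P(X)|^2\le\varepsilon^2d .$$

We take the following two results from recent preprints.

**Theorem 3.2** *(Bizeul, Klartag and Lehec (2026); see also Balasubramanian and Kasiviswanathan (2026).) If $X$ is log-concave with covariance at most $L^2I$, then $\operatorname{Var}G(X)\le CL^2E|\nabla G(X)|^2$ for locally Lipschitz $G$.*

**Theorem 3.3** *(OpenAI (2026), Theorem 1.1.) Let $z$ be centered with a log-concave density, and suppose $E\exp(\langle z,e\rangle^2/a^2)\le2$ for all unit vectors $e$. Then $\operatorname{Ent}G(z)^2\le Ca^2E|\nabla G(z)|^2$ for smooth compactly supported $G$.*

For vector-valued $G$, apply Theorem 3.2 to the components and then to $|G-EG|^{q/2}$. Hölder's inequality and induction over the ranges $2^j\le q\le2^{j+1}$ give

$$\|G-EG\|_q\le C_qL\|\nabla G\|_q,\qquad q\ge2, \tag{2}$$

with $C_q\le C$ for $q\le4$. We also write $P_uF(x)=EF(x+\sqrt uZ)$ and use the Hermite identity

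$$\sum_{j\ge0}\frac{u^j}{j!}|\nabla^jP_uF|^2=P_u|F|^2. \tag{3}$$

### 3.1 A lifted vector

Let $Y$ be OL in $\mathbb R^d$, with density $e^{-V}$ and $EY_i^2<2$. Independently, let $\omega_1,\dots,\omega_d$ be independent and uniform on the half of the unit sphere of $\mathbb R^3$ with positive first coordinate. Using real cube roots, put

$$z_i=Y_i^{1/3}\omega_i,\qquad z=(z_1,\dots,z_d)\in\mathbb R^{3d}.$$

The density of $z$ is proportional to $\exp\{-V(|z_1|^3,\dots,|z_d|^3)\}$. It is log-concave, because $V$ is convex and is nondecreasing in each coordinate on the positive orthant.

Let $W_u$ be a Brownian motion started at $z$, and let $A_u=\operatorname{Cov}(z\mid W_u)$.

**Lemma 3.1** *There is an absolute constant $C_0\ge1$ such that, for bounded $Y$, $u>0$ and smooth vector fields $G$ on $\mathbb R^{3d}$,*

$$E\langle A_uG(W_u),G(W_u)\rangle\le C_0\left(E|G(W_u)|^2+E|\nabla G(W_u)|^2\right).$$

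**Proof:** Bobkov and Nazarov (2003) show that $P(|Y_i|\ge a_i\text{ for all }i)\le\exp(-c\sum a_i)$ for $a_i\ge0$. Hence $E\prod|Y_i|^{2k_i/3}\le\prod C^{k_i}k_i!$ for integers $k_i\ge0$. For $a=(a_i)\in\mathbb R^{3d}$ it follows that

$$
Ee^{\langle a,z\rangle}=E\prod_i\frac{\sinh(|a_i||z_i|)}{|a_i||z_i|}\le\prod_i\sum_{k\ge0}\frac{(C|a_i|^2)^kk!}{(2k+1)!}\le e^{C|a|^2}.
$$

So Theorem 3.3 applies with an absolute constant. Since $Ee^{|z_i|^2}\le C$, the variational inequality for entropy gives, for smooth $g$,

$$E|z_i|^2g(z)^2\le C\left(Eg(z)^2+E|\nabla g(z)|^2\right). \tag{4}$$

We next show that

$$\langle A_ua,a\rangle\le2\sum_i|a_i|^2E\left(|z_i|^2\mid W_u\right). \tag{5}$$

Condition on $W_u=w$, with all $w_i\ne0$, and put $\rho_i=|z_i|$ and $b_i=|w_i|/u$. Given also the radii $\rho_i$, the $z_i$ are independent. The conditional variance of $\langle a,z\rangle$ is then at most $\sum|a_i|^2\rho_i^2$, and its conditional mean is

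$$\sum_i\langle a_i,w_i/|w_i|\rangle\left(\rho_i\coth(b_i\rho_i)-1/b_i\right).$$

The derivative of this mean in $\rho_i$ is at most $|a_i|$ in absolute value. The radii have density proportional to

$$\Big(\prod_i\rho_i\Big)\,e^{-V(\rho_1^3,\dots,\rho_d^3)-|\rho|^2/2u}\prod_i\sinh(b_i\rho_i),$$

which is $\prod\rho_i$ times a log-concave function. By the inequality of Brascamp and Lieb (1976), the variance of the conditional mean is at most $\sum|a_i|^2E(\rho_i^2\mid W_u=w)$. This proves (5).

Now take $a=G(W_u)$ in (5), and apply (4) to the components of $G_i(z+\sqrt uZ)$ with $Z$ fixed. □

### 3.2 Approximation in the lifted variables

**Lemma 3.2** *Let $F$ be a Lipschitz map on $\mathbb R^{3d}$, let $0<v\le1/2$, and let $k\ge4C_0^2$. Let $Q$ be the best approximation to $P_vF$ by polynomials of degree at most $k$, in $L^2$ of the law of $W_v$. Then*

$$\|(P_vF-Q)(W_v)\|_2\le e^{-cv\sqrt k}\,\|F(W_{2v})\|_2 .$$

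**Proof:** If $Y$ is conditioned on growing cubes, both sides converge. So assume $Y$ is bounded, and that $h=P_vF-Q\ne0$. For $u>v$ put

$$g_u(w)=E(h(W_v)\mid W_u=w),\qquad\varphi(u)=E|g_u(W_u)|^2 .$$

Write $\|h\|=\|h(W_v)\|_2$. By orthogonality,

$$\|h\|^2=E\langle h(W_v),F(W_{2v})\rangle\le\varphi(2v)^{1/2}\|F(W_{2v})\|_2 .$$

It therefore suffices to prove $\varphi(2v)\le e^{-cv\sqrt k}\|h\|^2$.

Let $e^{-V_u}$ be the density of $W_u$, so that $\nabla^2V_u=I/u-A_u/u^2\ge0$. Put

$$\mathcal L=\Delta-\nabla V_u\cdot\nabla,\qquad \kappa=E\langle\nabla^2V_u\nabla g,\nabla g\rangle,$$

where $g=g_u$, functions are evaluated at $W_u$, and we sum over the components of $g$. The heat equation gives $\partial_ug=\frac12\Delta g-\nabla V_u\cdot\nabla g$. As in Klartag and Putterman (2023), differentiation and Bochner's formula yield

$$\varphi'=-E|\nabla g|^2=E\langle g,\mathcal Lg\rangle,\qquad\varphi''=E|\nabla^2g|^2+2\kappa=E|\mathcal Lg|^2+\kappa .$$

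The integrations by parts are valid because $g$, $V_u$ and their derivatives grow at most polynomially. By the Cauchy–Schwarz inequality and Lemma 3.1,

$$\varphi''\ge\frac{\varphi'^2}{\varphi}+\kappa,\qquad\kappa\ge\max\Big\{0,\ -\frac{\varphi'}u-\frac{C_0(\varphi''-\varphi')}{u^2}\Big\}.$$

Gaussian convolution is injective and $g$ has mean zero, so $\varphi>0>\varphi'$. In terms of $y=-\varphi/\varphi'$ these inequalities become

$$y'\ge0,\qquad(u^2+C_0)\,y'\ge(u-C_0)\,y-C_0 .$$

For $u\ge2C_0$ the second implies

$$\Big(\frac{y}{u+3C_0}\Big)'\ge-\frac{C_0}{u^3}. \tag{6}$$

To find the behavior at infinity, write

$$g_u(\sqrt u\,\xi)=\frac{E[h(W_v)e]}{Ee},\qquad e=\exp\Big(\frac{\langle\xi,W_v\rangle}{\sqrt u}-\frac{|W_v|^2}{2u}\Big).$$

Expand $e$ in powers of $u^{-1/2}$. The coefficients up to order $k$ are polynomials of degree at most $k$ in $W_v$, so they are orthogonal to $h$. Taylor's formula bounds the numerator by $C'u^{-(k+1)/2}\exp(C'|\xi|+C'|\xi|^2/u)$ for $u\ge1$, with $C'$ independent of $u$ and $\xi$. The denominator is bounded below by Jensen's inequality. Hence $\varphi(u)=O(u^{-k-1})$, which forces $\liminf_{u\to\infty}y(u)/u\le1/k$.

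Integrating (6) from $\sqrt k$ to infinity now gives $y(\sqrt k)\le C\sqrt k$. Since $y$ is nondecreasing, $-\varphi'/\varphi=1/y$ must be controlled through a sharper use of the same integration, namely

$$\frac{y(u)}{u+3C_0}\le\frac1k+\frac{C_0}{u^2},\qquad u\ge 2C_0 .$$

At $u=\sqrt k$ this reads $y(\sqrt k)\le C/\sqrt k$. Thus $-\varphi'/\varphi\ge c\sqrt k$ on $(v,2v]$. As $\varphi\le\|h\|^2$, the lemma follows. □

### 3.3 Wick polynomials

For a random vector $\xi$ with all moments, define the Wick (or Appell) tensors $[\xi]_j$ by the formal series

$$\frac{e^{\langle\zeta,\xi\rangle}}{Ee^{\langle\zeta,\xi\rangle}}=\sum_{j\ge0}\frac{\langle\zeta^{\otimes j},[\xi]_j\rangle}{j!}.$$

They have mean zero for $j\ge1$, commute with linear maps of $\xi$, and differentiate like the powers $\xi^{\otimes j}$. Every polynomial map has the expansion $Q(\xi)=\sum_j\langle c_j,[\xi]_j\rangle$, with *Wick coefficients* $c_j=E\nabla^jQ(\xi)/j!$. A coefficient of order $j$ has one output index and $j$ symmetric input indices.

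If $X$ is as in Theorem 3.2, iterating (2) gives

$$\|\langle c_j,[X]_j\rangle\|_q\le j!\,(C_qL)^j|c_j|. \tag{7}$$

We need the same for functions of single coordinates.

**Lemma 3.3** *Let $X$ be as in Theorem 3.1. Let $\phi_1,\dots,\phi_A$ be smooth functions of polynomial growth with $\|\phi_a'(X_i)\|_{4k}\le b$ for all $a,i$. Put $\xi=(\phi_a(X_i))_{a,i}$. For $j\le k$,*

$$\|\langle c_j,[\xi]_j\rangle\|_2\le j!\,(Cb\sqrt A)^j|c_j| .$$

**Proof:** We prove the bound in $L^{q_j}$, where $1/q_j=1/4+j/(4k)$, by induction on $j$. The case $j=0$ is trivial. Let $G=\langle c_j,[\xi]_j\rangle$ and $G_{ai}=\partial G/\partial\xi_{ai}$. Then $\partial G/\partial X_i=\sum_a\phi_a'(X_i)G_{ai}$, so (2) and Hölder's inequality give

$$\|G\|_{q_j}^2\le CAb^2\sum_{a,i}\|G_{ai}\|_{q_{j-1}}^2 .$$

Each $G_{ai}$ is a Wick polynomial of order $j-1$, and the squared norms of their coefficients sum to $j^2|c_j|^2$. □

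### 3.4 Proof of Theorem 3.1

Assume $f(0)=0$. It suffices to obtain the error $C\varepsilon^2d$. We write $\Theta$ for any bound of the form $\exp(\varepsilon^{-C})$.

*(i) A polynomial in $z$.* Lift $Y=X+\varepsilon Z$ as in Section 3.1. With $a=\varepsilon^{-2}$, define on $\mathbb R^3$

$$\psi(w)=\min(|w|,a)^3\,\max\{-1,\min(1,aw^{(1)})\},$$

where $w^{(1)}$ is the first coordinate. This function is $\Lambda$-Lipschitz with $\Lambda=4a^4$. Given $|z_i|$, the first coordinate of $z_i$ is uniform on $[-|z_i|,|z_i|]$. Therefore

$$E(\psi(z_i)-Y_i)^2\le EY_i^2\mathbf 1(|Y_i|>a^3)+E|Y_i|^{5/3}/a\le C\varepsilon^2 .$$

Put $F(z)=f(\psi(z_1),\dots,\psi(z_d))$ and $v=(\varepsilon/\Lambda)^2$. Then

$$\|f(X)-F(z)\|_2\le C\varepsilon\sqrt d,\qquad|F-P_{2v}F|\le\varepsilon\sqrt{6d},\qquad\|F(W_{2v})\|_2\le C\Lambda\sqrt d .$$

Take $Q$ from Lemma 3.2 with $k=\lceil\varepsilon^{-C}\rceil$, and put $Q_1=P_vQ$. By Jensen's inequality, $\|f(X)-Q_1(z)\|_2\le C\varepsilon\sqrt d$. By (3), the Wick coefficients of $Q_1(z)$ have norm at most $\Theta\sqrt d$.

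*(ii) Conditioning on $X$.* The rule $Q_2(X)=E(Q_1(z)\mid X)$ is at least as close to $f(X)$. Given $X$, the $z_i$ are independent. Let $\gamma_\alpha(X_i)$, for $\alpha\in\mathbb N^3$ with $1\le|\alpha|\le k$, be their conditional cumulants, and put $\xi=(\gamma_\alpha(X_i))_{\alpha,i}$. Up to degree $k$ in $\zeta$,

$$E\Big(\frac{e^{\langle\zeta,z\rangle}}{Ee^{\langle\zeta,z\rangle}}\,\Big|\,X\Big)=\frac{e^{\langle\tau,\xi\rangle}}{Ee^{\langle\tau,\xi\rangle}},\qquad\tau_{\alpha i}=\frac{\zeta_i^\alpha}{\alpha!}.$$

Comparing coefficients gives $Q_2=\sum_{j\le k}\langle c_j,[\xi]_j\rangle$. Each entry of $c_j$ is zero or is a single entry of a Wick coefficient of $Q_1$ times a factor at most $k!$. Each of the latter entries is used at most $k^{Ck}$ times. Hence $|c_j|\le\Theta\sqrt d$.

*(iii) Substitution.* The conditional moments of $z_i$ given $X_i=x$ are $E\omega_i^\alpha\cdot E\big((x+\varepsilon Z)^{1/3}\big)^{|\alpha|}$. As Gaussian convolutions they are entire, and they are bounded by $\Theta(1+|x|)^{|\alpha|}$ for $|\operatorname{Im}x|\le2$. The moment–cumulant formula and Cauchy's estimate give $|\gamma_\alpha'(x)|\le\Theta(1+|x|)^k$ for $|\operatorname{Im}x|\le1$.

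Choose $b=c/k$ so that $\|e^{2b|X_i|}\|_{4k}\le2$, which log-concavity permits. For $0<\beta<1$, Lemma 7.1 gives polynomials $p_\alpha$ with

$$|p_\alpha'(x)-\gamma_\alpha'(x)|\le\beta e^{2b|x|}\qquad(x\in\mathbb R).$$

Put $\tilde\xi=(p_\alpha(X_i))_{\alpha,i}$ and $P=\sum_j\langle c_j,[\tilde\xi]_j\rangle$. This is a polynomial in $X$.

Write $\tilde\xi=\xi+\beta\xi^\circ$. By multilinearity, $P-Q_2$ is a Wick polynomial in $(\xi,\xi^\circ)$ whose coefficients have norms at most $((1+\beta)^j-1)|c_j|$. Lemma 3.3 gives $\|P-Q_2\|_2\le\beta\Theta\sqrt d$, with $\Theta$ independent of $\beta$. Take $\beta=\varepsilon/\Theta$. By Lemma 7.1 the degrees of the $p_\alpha$, and hence of $P$, are then at most $\exp(\varepsilon^{-C})$. □

## 4 Bayes risk

Let $\pi_s$ be the law of $sU$, and write $E_s$ for expectation under this prior. The maximum Bayes risk of $\delta$ over Γ is $\sup_{0\le s\le1}r(\pi_s,\delta)$. Put

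$$\sigma_i^2=EU_i^2,\qquad\ell=\sum_i\min(\sigma_i^2,1).$$

Estimating each $\theta_i$ by $0$ or by $X_i$ shows that $r_1\le\ell$. We use the standard facts that $EU_i^4\le C\sigma_i^4$ and that the density of $U_i$ is at most $C/\sigma_i$.

**Lemma 4.1** *For every rule $\delta$ and $0<s\le1$,*

$$E_s(\delta_i-\theta_i)^2\ge\max\Big\{s^2\sigma_i^2-C\sigma_i^4,\ \ 1-\frac{C}{s\sigma_i}\Big\}.$$

*Also, $r_\Gamma\ge r(\pi_1)\ge c\ell$.*

**Proof:** Given the other coordinates, $U_i$ is symmetric and unimodal. So, given these and an auxiliary width $W\ge|U_i|$, it is uniform on $[-W,W]$. Here $EW^2=3\sigma_i^2$ and $EW^4=5EU_i^4$. Also $E(1/W)$ is twice the density of $U_i$ at zero.

Chentsov (1967) showed that the uniform prior on $[-w,w]$ has Bayes risk at least $\chi(w)=1-\tanh(w)/w$. Hence $E_s(\delta_i-\theta_i)^2\ge E\chi(sW)$. The three claims follow because $\chi(w)$ is at least each of $w^2/3-2w^4/15$, $1-1/w$ and $c\min(w^2,1)$. □

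Fix $0<\eta<1/2$ and split the coordinates into small, moderate and large ones:

$$T=\{i:\sigma_i<\eta\},\qquad M=\{i:\eta\le\sigma_i\le1/\eta\},\qquad B=\{i:\sigma_i>1/\eta\}.$$

In the *reduced problem* we discard $X_T$. For $i\in B$ we add noise to $X_i$ until its error variance is $\eta^2\sigma_i^2$, and divide by $\eta\sigma_i$. Under $\pi_s$ the data become $\tilde X=s\tilde U+Z$. Here $\tilde U$ is OL, with variances in $[\eta^2,\eta^{-2}]$ and dimension

$$d=|M|+|B|\le\ell/\eta^2 .$$

Let $\tilde R(s,\delta)=E_s|\delta(\tilde X)-\theta_M|^2$, and let $\tilde r(s)$ be its minimum over $\delta$.

A reduced rule $\delta$ of degree at most $n$, $n\ge1$, gives a rule in $\mathcal D_n$. We estimate $\theta_T$ by $0$, $\theta_B$ by $X_B$, and $\theta_M$ by the average of $\delta(\tilde X)$ over the added noise. Its risk under $\pi_s$ is at most

$$|B|+\sum_{i\in T}\sigma_i^2+\tilde R(s,\delta). \tag{8}$$

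**Lemma 4.2** *We have $\tilde r(s)\le\tilde r(1)$ for $s\le1$, and*

$$|B|+\sum_{i\in T}\sigma_i^2+\tilde r(1)\le r(\pi_1)+C\eta\ell .$$

**Proof:** Let $m(t)$ be the Bayes risk for estimating $U_M$ from the observations $X_i=\sqrt{t_i}\,U_i+Z_i$, with $0\le t_i\le1$. Let $H$ be the posterior covariance of $U$. Then

$$\frac{\partial m}{\partial t_i}=-E\sum_{j\in M}H_{ij}^2,\qquad H\operatorname{diag}(t)H\le H .$$

The identity is standard (Payaró and Palomar (2009)), and the inequality follows from Brascamp–Lieb.

Let $\tilde t_i$ equal $0$ on $T$, $1$ on $M$ and $(\eta\sigma_i)^{-2}$ on $B$. Then $\tilde r(s)=s^2m(s^2\tilde t)$. Its derivative in $s^2$ is $E\sum_{j\in M}(H-H\operatorname{diag}(s^2\tilde t)H)_{jj}\ge0$, which proves the first claim.

Now raise the $t_i$ from $\tilde t_i$ to 1, one at a time. For $i\in B$, Lemma 4.1 with $s=\sqrt{t_i}$ applies, since its proof reveals all other coordinates. It gives

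$$E\sum_{j\in M}H_{ij}^2\le EH_{ii}(1-t_iH_{ii})\le\frac{1-t_iEH_{ii}}{t_i}\le\frac{C}{\sigma_it_i^{3/2}} .$$

The integral of this bound from $\tilde t_i$ to 1 is at most $C\eta$.

For $i\in T$, the mean of $U_i$ given the data, $|U_i|$ and the other coordinates is $\phi=|U_i|\tanh(\sqrt{t_i}X_i|U_i|)$. So for $j\in M$, $H_{ij}$ is the posterior covariance of $\phi$ and $U_j$. Since $H_{MM}\le I$,

$$E\sum_{j\in M}H_{ij}^2\le E\phi^2\le EU_i^4X_i^2\le C\sigma_i^4 .$$

Thus $\tilde r(1)\le m(1,\dots,1)+C\eta\ell$. Adding the bounds of Lemma 4.1 for the coordinates in $B$ and $T$ finishes the proof. □

**Proof of the upper bound in Theorem 2.2:** The reduced Bayes rule $f_s$ is 1-Lipschitz. Indeed, its Jacobian is a submatrix of $\operatorname{Cov}(s\tilde U\mid\tilde X)\le I$. Also $\tilde X$ is OL, with variances at most $2\eta^{-2}$. After rescaling, Theorem 3.1 gives a polynomial $P_s$ of degree at most $n_0=\lceil\exp(\eta^{-C})\rceil$ with

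$$\tilde R(s,P_s)=\tilde r(s)+E_s|f_s-P_s|^2\le\tilde r(1)+\eta^3d . \tag{9}$$

By (8) and the two lemmas, $r_{n_0}(\pi_1)\le(1+C\eta)\,r(\pi_1)$. For large $n$ take $\eta=(\log n)^{-c}$. For bounded $n$ use $r_1(\pi_1)\le\ell\le Cr(\pi_1)$. □

## 5 Γ-minimax risk

We now need one polynomial that is good for all $s$. Suppose that $\mu_n^\star$ does not tend to 1. Then there are $\varepsilon>0$ and a sequence of problems, the $m$th of which has $r_m>(1+\varepsilon)r_\Gamma$.

We suppress $m$, and take all limits and symbols $o(\cdot)$, $O(\cdot)$ along a fixed free ultrafilter. To reach a contradiction it is enough to find a fixed $N$ with $\lim r_N/r_\Gamma<1+\varepsilon$. There are three cases, according to the limit of $\ell$.

### 5.1 Small $\ell$

Let $\ell\to0$. The zero rule has maximum risk $\ell$, while $r_\Gamma\ge\ell-C\ell^2$ by Lemma 4.1. So $N=0$ will do.

### 5.2 Moderate $\ell$

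Let $0<\lim\ell<\infty$, and order the $\sigma_i$ decreasingly. In this subsection only, let $B=\{i:\sigma_i\to\infty\}$. This set is finite, and $\sum_{i\notin B}\sigma_i^2=O(1)$. Let $T=\{i:\sigma_i<\eta\}$. The remaining indices form, along the ultrafilter, a fixed finite set $M$. Constants $C'$ may depend on the sequence but not on $\eta$. Put

$$Y=(X_M,(X_i/\sigma_i)_{i\in B}),\qquad a(s)=\lim\Big(r_\Gamma-|B|-s^2\sum_{i\in T}\sigma_i^2\Big).$$

We shall find a fixed polynomial $P$ such that, uniformly in $s\in[0,1]$,

$$E_s|P(Y)-\theta_M|^2\le a(s)+C'\eta^{1/4}+o(1). \tag{10}$$

The rule $(X_B,P(Y),0)$ then has maximum risk at most $r_\Gamma+C'\eta^{1/4}+o(1)$. Since $r_\Gamma\ge c\ell$, a small $\eta$ settles this case.

*Discarding $X_T$.* Let $I=[\eta,1]$ if $B\ne\emptyset$, and $I=[0,1]$ otherwise. Take a rule $\delta$ with maximum risk at most $r_\Gamma+\eta$. By Lemma 4.1, $\delta_M$ has risk at most $a(s)+C'\eta+o(1)$, uniformly on $I$. In particular, $a(s)\ge a(1)\ge-C'\eta$ for all $s$.

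Project $\delta_M$ onto the ball of radius $\eta^{-1/4}$. Since $E|U_M|^4\le C'$, this costs at most $C'\sqrt\eta$.

Given $\theta_{M\cup B}$ and the $|\theta_i|$, the vector $X_T$ has independent coordinates with laws $\frac12\mathcal N(\theta_i,1)+\frac12\mathcal N(-\theta_i,1)$. Its Kullback–Leibler divergence from pure noise is at most $\sum_T\log\cosh\theta_i^2\le\sum_T\theta_i^4$. By Pinsker's inequality, $X_T$ can be coupled to agree with independent pure noise outside an event of probability $C'\eta$. Substituting this noise and averaging over it costs another $C'\sqrt\eta$.

We obtain a rule $g(Y)$ with $|g|\le\eta^{-1/4}$ and risk at most $a(s)+C'\sqrt\eta+o(1)$ on $I$.

*The limit experiment.* The log-concave vector $(U_M,(U_i/\sigma_i)_{i\in B})$ has fixed dimension and variances in $[\eta^2,C']$. It therefore converges, in total variation and with all moments, to an OL vector $U^\infty$. Uniformly on $I$, the law of $(\theta_M,Y)$ converges in total variation to that of $(sU_M^\infty,Y^\infty)$, where $Y^\infty=sU^\infty+(Z_M,0)$.

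One fixed $g$, taken far enough along the sequence, thus has risk at most $a(s)+C'\sqrt\eta$ on $I$ in the limit experiment. The densities of $Y^\infty$ for $s\in I$ have a common integrable majorant, so we may take $g$ continuous.

*Small scales.* If $B\ne\emptyset$, then $Y_1^\infty=sU_1^\infty$. Multiply $g$ by a continuous cutoff with values in $[0,1]$, equal to 0 for $|y_1|\le\sqrt\eta$ and to 1 for $|y_1|\ge2\sqrt\eta$.

For $s\le\eta$ the new rule vanishes with probability at least $1-\eta$, so its risk is at most $C'\sqrt\eta$. For $s\ge\eta$, convexity of the loss bounds the increase in risk by

$$s^2E|U_M^\infty|^2\mathbf 1(|sU^\infty_1|\le2\sqrt\eta)\le C'\eta^{1/4}.$$

*The polynomial.* Choose $b>0$ with $Ee^{2b|Y^\infty|}\le2$ for all $s\in[0,1]$. Bernstein's weighted approximation theorem gives a polynomial with $|P(y)-g(y)|\le\eta e^{b|y|}$ everywhere. Its risk in the limit experiment is at most $a(s)+C'\eta^{1/4}$. Convergence of moments now gives (10).

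### 5.3 Large $\ell$

Let $\ell\to\infty$. Fix $\eta$ and return to the reduced problem of Section 4. We show that for some fixed $N$,

$$r_N\le r(\pi_1)+C\eta\ell+o(\ell). \tag{11}$$

This suffices, by Lemma 4.1. If $d=O(1)$, estimate $\theta_M$ by $X_M$ and use (8) and Lemma 4.2. So let $d\to\infty$.

The scale can be estimated with error of order $d^{-1/2}$. An error of that size can change a general Wick polynomial by as much as its norm, so we first pass to a stable class.

Call a sequence of coefficients $c$ of order $j$ *diffuse* if $|c|=O(\sqrt d)$ and

$$\max\left\{|\langle c,b\rangle|:\ b\in(\mathbb R^d)^{\otimes i},\ |b|=1\right\}=o(\sqrt d)\qquad\text{for }1\le i\le j .$$

Here $b$ is contracted with $i$ of the input indices. A polynomial in $\tilde X$ is diffuse at scale $s$ if all its Wick coefficients under $\pi_s$ are.

**Lemma 5.1** *For fixed $s$ there is a polynomial $P_s^\circ$ of degree at most $n_0$, diffuse at scale $s$, with $\tilde R(s,P_s^\circ)\le\tilde r(1)+2\eta^3d$.*

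The proof is in the Appendix. Since $\tilde r(1)\le d$, identity (3) bounds the Wick coefficients of $P_s^\circ$ by $C_\eta\sqrt d$. Here and below $C_\eta$ depends only on $\eta$.

Put $t=s^2$. For a list $c=(c_0,\dots,c_{n_0})$, let $P(x;c,t)$ be the polynomial with these Wick coefficients at scale $s$. If $\kappa_j$ are the cumulant tensors of $\tilde U$, then

$$P(x;c,t)=\exp\Big(-\frac\Delta2-\sum_{j\ge1}\frac{t^j}{(2j)!}\langle\kappa_{2j},\nabla^{\otimes2j}\rangle\Big)\sum_j\langle c_j,x^{\otimes j}\rangle . \tag{12}$$

This is a polynomial in $(x,t)$. For $j\ge1$ we have $\kappa_{j+1}=E\,\tilde U\otimes[\tilde U]_j$. By (7), each of its $d$ slices in the first index has norm $O(1)$, so $|\kappa_{j+1}|=O(\sqrt d)$.

*Estimating the scale.* Put $\hat t=(|\tilde X|^2-d)/E|\tilde U|^2$. It is unbiased for $t$, and (2) gives $\|\hat t-t\|_q=O(d^{-1/2})$ for each $q$, uniformly in $s$.

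By (12), for $k\ge1$ the Wick coefficients of $\partial_t^kP$ are bounded combinations of contractions of the $c_j$ with at least one and at most $k$ cumulant tensors. If $c$ is diffuse, their norms are $o(\sqrt d)\,d^{k/2}$. Taylor's formula, Hölder's inequality and (7) then give

$$\|P(\tilde X;c,\hat t)-P(\tilde X;c,t)\|_4=o(\sqrt d),\qquad\text{uniformly in }s. \tag{13}$$

*Varying the scale.* Let $|c_j|\le C_\eta\sqrt d$. The risk $R(c,s)=\tilde R(s,P(\cdot\,;c,s^2))$ is a polynomial in $s$ of degree at most $2n_0$. By (7) it is bounded by $C_\eta d$ on $[0,1]$. Markov's inequality for polynomials gives $|\partial_sR(c,s)|\le C_\eta d$ there.

*The rule.* For $j=0,\dots,J$, let $c^{(j)}$ be the Wick coefficients supplied by Lemma 5.1 at $s=\sqrt{j/J}$. Define

$$\delta(\tilde X)=\sum_{j=0}^Jb_j(\hat t)\,P(\tilde X;c^{(j)},\hat t),\qquad b_j(t)=\binom Jjt^j(1-t)^{J-j}.$$

Its degree is at most $N=2J+n_0$. By (13) and the bound on $\hat t-t$, replacing $\hat t$ by $t$ changes $\delta$ by $o(\sqrt d)$ in $L^2$. Convexity of the loss now gives, uniformly in $s$,

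$$
\begin{aligned}
\tilde R(s,\delta)&\le\sum_jb_j(t)R(c^{(j)},s)+o(d)\\
&\le\tilde r(1)+2\eta^3d+C_\eta d\sum_jb_j(t)\,|t-j/J|^{1/2}+o(d).
\end{aligned}
$$

The last sum is at most $J^{-1/4}$. Choose $J$ with $C_\eta J^{-1/4}\le\eta^3$. Then (8), Lemma 4.2 and $d\le\ell/\eta^2$ give (11).

The three cases together prove that $\mu_n^\star\to1$. □

## 6 Lower bounds

### 6.1 The rate cannot be polynomial

We use the following inequality of Nevai and Totik (1986). For polynomials $q$ of degree at most $n$, $n\ge2$,

$$\int q'(x)^2e^{-2|x|}dx\le C(\log n)^2\int q(x)^2e^{-2|x|}dx .$$

Let $p=1$, and let $\pi$ have density $e^{-|\theta|/L}/2L$ with $L\ge1$. The marginal density $m(x)$ is within constant factors of $e^{-|x|/L}/L$. The Bayes rule is $x+\psi(x)$, where

$$\psi(x)=\frac{m'(x)}{m(x)}=-\frac1LE\big(\tanh(x|\theta|)\mid X=x\big).$$

The function $\psi$ is odd, $|\psi|\le1/L$, and $\psi\le-c_0/L$ on $[1,2]$ for an absolute constant $c_0>0$.

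The best rule of degree $n$ is $x+q(x)$, where $q$ is the projection of $\psi$ in $L^2(m)$. So $\int q^2m\le L^{-2}$, and the rescaled inequality gives $\int_{-2}^2q'^2\le C(\log n)^2/L^3$.

Take $L=C(\log n)^2$ with $C$ large. Then $q$ varies by at most $c_0/L$ on $[-2,2]$. Hence $|q-\psi|(x)+|q-\psi|(-x)\ge c_0/L$ on $[1,2]$, and

$$r_n(\pi)-r(\pi)=\int(q-\psi)^2m\ge c/L^3 .$$

Since $r(\pi)\le1$, this proves the lower bound in Theorem 2.2.

Now let $U$ have $p$ independent coordinates with law $\pi$. Averaging each $\delta_i$ over the other observations shows that $r_n\ge p\,r_n(\pi)$. By (11), $r_\Gamma\le(1+o(1))\,p\,r(\pi)$ as $p\to\infty$. This proves the lower bound in Theorem 2.1. □

### 6.2 Unrestricted priors

**Theorem 6.1** *Let $K=\{\theta\in\mathbb R^p:\sum|\theta_i|\le\log p\}$. For fixed $n$ and large $p$, the maximum risk over $K$ of any rule in $\mathcal D_n$ is at least $c\sqrt{\log p}$ times the minimax risk.*

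**Proof:** Put $a=\log p$. Projection onto $K$ has risk at most $2aE\max|Z_i|\le Ca\sqrt{\log p}$.

Let $\delta\in\mathcal D_n$ have risk at most $a^2$ at the origin, since otherwise we are done. Then $E\delta_i(Z)^2\le a^2/p$ for some $i$. By the Hermite expansion,

$$|E\delta_i(ae_i+Z)|^2\le\frac{a^2}{p}\sum_{j\le n}\frac{a^{2j}}{j!}\to0 .$$

So the risk at $ae_i$ is at least $(1-o(1))a^2$. □

**Discussion:** On the same $\ell_1$ balls, a fixed degree loses an unbounded factor against all priors and can lose arbitrarily little against the unimodal ones. Two questions are left open. The compactness argument of Section 5 gives no explicit upper bound on $\mu_n^\star-1$. Also, we have not removed orthosymmetry, which is essential to the lifting in Section 3.1.

## 7 Appendix

### 7.1 A univariate approximation

The generating function below is the one used by Bizeul and Klartag (2025).

**Lemma 7.1** *Let $k\ge1$. Let $\phi$ be real on $\mathbb R$ and analytic near the strip $|y|\le1$, with $|\phi(x+iy)|\le(1+|x|)^k$ there. For $0<b\le1$ and $\tau\ge1$ there is a polynomial $q$ of degree at most $e^{4\tau/b}+k+2$ with*

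$$|\phi(x)-q(x)|\le(Ck/b)^{k+2}e^{-\tau}e^{2b|x|}\qquad(x\in\mathbb R).$$

**Proof:** Shifting the contour in the Fourier transform of $\phi(x)/(x+2i)^{k+2}$ gives

$$\phi(x)=(x+2i)^{k+2}\int a(t)e^{itx}dt,\qquad|a(t)|\le C^ke^{-|t|}.$$

Discard the range $|t|>\tau$.

Write $e^{bx\arctan w}=\sum_jq_j(x)w^j$ for $|w|<1$. Then $q_j$ has degree at most $j$. Since $|\operatorname{Re}\arctan w|\le\pi/4$, Cauchy's estimate gives $|q_j(x)|\le e^{b|x|}$.

At $w=i\tanh(t/b)$ the sum equals $e^{itx}$. For $|t|\le\tau$ we have $1-|w|\ge1/\lambda$, where $\lambda=e^{2\tau/b}$. The terms with $j>\lambda^2$ therefore contribute at most $\lambda e^{-\lambda}e^{b|x|}\le e^{-\tau}e^{b|x|}$. Drop them, use $|x+2i|^{k+2}\le(Ck/b)^{k+2}e^{b|x|}$, and take real parts. □

### 7.2 Proof of Lemma 5.1

Write $X$ for $\tilde X$ at the fixed scale $s$. Constants may depend on $\eta$ and on the exponent $q$. By (3) and (7), on polynomials of degree at most $n_0$ each norm $\|\cdot\|_q$, $2\le q<\infty$, is equivalent to the norm of the Wick coefficients, uniformly in $d$.

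*(i) If $Q$ is diffuse, then $E\|\nabla Q\|_{\rm op}^4=o(d^2)$.*

For a matrix $G$ let $\nu(G)=|GG'|^2$, the sum of the fourth powers of its singular values. For a polynomial matrix field with $EG=0$ we claim that

$$E\nu(G)\le C\,E\Big|\sum_i\partial_iG\,\partial_iG'\Big|^2+C\,E\Big|\sum_i\partial_iG'\,\partial_iG\Big|^2. \tag{14}$$

This is a matrix Poincaré inequality of the kind in Huang and Tropp (2021). To prove it, apply Theorem 3.2 to the entries of $GG'$:

$$E\nu(G)\le|EGG'|^2+C\,E\operatorname{tr}\Big(G'G\sum_i\partial_iG'\partial_iG\Big).$$

The same theorem gives $EGG'\le CE\sum_i\partial_iG\,\partial_iG'$. The Cauchy–Schwarz inequality in the last term then yields (14).

The two terms in (14) are $E\nu$ of the matrices formed by placing the $\partial_iG$ side by side and one above another. Start with $G=\nabla\langle c,[X]_j\rangle$ and iterate until the derivatives are constant. We get a bounded number of terms $\nu(\bar c)$. Each $\bar c$ is $c$ arranged as a matrix, with the output index among the rows and at least one input index among the columns. For diffuse $c$,

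$$\nu(\bar c)\le\|\bar c\|_{\rm op}^2|c|^2=o(d^2).$$

*(ii) Let $P$ have degree at most $j\le n_0$ and $\|P\|_2=O(\sqrt d)$. For each $\gamma>0$, $P$ is within $\gamma\sqrt d$ in $L^2$ of a sum $\sum_{a=1}^A\xi_aQ_a$ with $A$ fixed. Here the $Q_a$ are diffuse, the $\xi_a$ are scalar polynomials with $\|\xi_a\|_2=O(1)$, and $\deg\xi_a+\deg Q_a\le j$.*

We use induction on $j$. Constant maps of norm $O(\sqrt d)$ are diffuse, which settles $j=0$.

Sequences of coefficients of order $j$ and norm $O(\sqrt d)$, modulo null sequences, form a Hilbert space under $\lim\langle c,c'\rangle/d$. Let $\mathcal W$ be the closed span of the symmetrized products $c'\otimes b$. Here $b$ has $i\ge1$ input indices and $|b|=O(1)$, while $c'$ has order $j-i$ and $|c'|=O(\sqrt d)$.

Every $c^\circ\perp\mathcal W$ is diffuse. Indeed, take a maximizing $b$ in the definition and put $c'=\langle c^\circ,b\rangle$. Orthogonality says that $|c'|^2=o(d)$.

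So the top Wick coefficient of $P$ is $c^\circ+\sum_a\operatorname{Sym}(c_a'\otimes b_a)+e$. The sum is finite, $c^\circ$ is diffuse, and $\lim|e|/\sqrt d$ is as small as we wish. The polynomial

$$P-\langle c^\circ+e,[X]_j\rangle-\sum_a\langle b_a,[X]_{i_a}\rangle\,\langle c_a',[X]_{j-i_a}\rangle$$

has degree less than $j$ and norm $O(\sqrt d)$. Apply the induction hypothesis to it and to each $\langle c_a',[X]_{j-i_a}\rangle$, with small enough tolerances. Hölder's inequality and the equivalence of norms control the products of the errors with the scalar factors. The term in $e$ is controlled by (7).

*(iii) The scalar factors may be replaced by their means.*

Apply (ii) to the polynomial $P_s$ of (9), and put $P_s^\circ=\sum_{a\ge1}(E\xi_a)Q_a$. This polynomial is diffuse.

Let $Q_0=f_s$ and $\xi_0=-1$. Since $f_s$ is 1-Lipschitz, every $Q_a$ with $a\ge0$ satisfies $\|Q_a\|_4=O(\sqrt d)$ and $E\|\nabla Q_a\|^4_{\rm op}=o(d^2)$. By Theorem 3.2, $\operatorname{Var}\langle Q_a,Q_b\rangle=o(d^2)$. Therefore

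$$
\begin{aligned}
\Big\|\sum_{a\ge0}\xi_aQ_a\Big\|_2^2&=\sum_{a,b}E(\xi_a\xi_b)\,E\langle Q_a,Q_b\rangle+o(d)\\
&\ge\sum_{a,b}E\xi_a\,E\xi_b\,E\langle Q_a,Q_b\rangle+o(d)=\|P_s^\circ-f_s\|_2^2+o(d).
\end{aligned}
$$

The inequality holds because the covariance matrix of the $\xi_a$ and the Gram matrix of the $Q_a$ are both nonnegative definite.

Thus $\|P_s^\circ-f_s\|_2\le\|P_s-f_s\|_2+\gamma\sqrt d+o(\sqrt d)$. For small $\gamma$ the lemma follows from (9). □
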